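# Sharp Rates and a Near-Optimal Restarting Method for Non-Expansive Two-Time-Scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient temporal-difference learning and convex nested optimization lead to two-time-scale stochastic approximation in which the fast map is a contraction but the reduced slow map is only non-expansive. The known bound on the mean square residual of this method after $T$ samples is $\mathcal O(T^{-1/4+\epsilon})$. We show that its exact worst-case rate is $\Theta(T^{-2/7})$. The upper bound holds for the last iterate, for Lipschitz maps, and under Markovian and multiplicative noise. The lower bound holds for all deterministic step sizes in $[0,1]$, monotone or not. We then give a restarting method that uses the same samples and attains the rate $\mathcal O(\log^5T/T)$. Up to the logarithmic factor, no algorithm can do better.

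## 1 Introduction

This paper studies two-time-scale stochastic approximation (SA) [1], which solves two coupled fixed-point equations from samples. A fast iterate, updated with large steps, tracks the solution of the first equation. A slow iterate, updated with small steps, uses that estimate to solve the second. Substituting the exact solution of the first equation into the second gives the *reduced* slow map.

Most finite-time results require the reduced map to be a contraction. In many learning problems it is only non-expansive. Examples are off-policy gradient temporal-difference (GTD) learning [2] with a singular system matrix, and compositional optimization [3] without strong convexity. The slow iterate then need not forget the errors passed to it by the fast iterate.

Chandak [4] proved that the mean square residual in this setting decays as $\mathcal O(T^{-1/4+\epsilon})$, far from the rate $1/T$ of mean estimation. We answer the two questions that this gap raises: how fast is two-time-scale SA with the best step sizes, and how fast can any method be?

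### 1.1 Related works

Linear two-time-scale SA was analyzed asymptotically in [5], and in finite time under Markovian noise in [6, 7]. For nonlinear problems that are strongly stable on both time scales, the rate $\mathcal O(k^{-2/3})$ of [8] was improved to $\mathcal O(1/k)$ in [9]. The effect of nonlinearity on the slow iterate is studied in [10, 11], and concentration bounds under Markovian noise are given in [12].

On a single time scale, SA with a non-expansive map is an inexact Krasnosel'skii–Mann (KM) iteration, for which error bounds appear in [13, 14]. Recursive regularization [15, 16] gives a nearly optimal residual for monotone equations when unbiased samples of the operator are available. In our problem the reduced map cannot be sampled directly, and the joint operator need not be monotone.

The closest work is [4], whose martingale noise model is a special case of ours. We also recall, but have not re-checked, a second 2026 preprint by the authors of [11]. It treats the non-expansive case and reaches $T^{-1/3+o(1)}$ and $T^{-1/2+o(1)}$ with modified methods that use derivative information.

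Our proofs use several known techniques:

- coupling the two errors in a Lyapunov function weighted by a ratio of the step sizes [6];
- subtracting an averaged noise sequence from the slow iterate [9, 14];
- recursive anchoring [15, 16];
- randomized multilevel estimation [17], which was applied to inner optimization problems in [18] and to Markovian data in [19];
- the Poisson equation for Markovian noise [20].

### 1.2 Main contribution

We prove that two-time-scale SA attains the rate $\mathcal O(T^{-2/7})$ (Theorem 1) and that no deterministic step sizes improve on it (Theorem 2). We then show that this barrier belongs to the iteration and not to the problem. A restarting method attains $\mathcal O(\log^5T/T)$ (Theorem 3), without differentiability and without knowing the mixing time. All bounds are independent of the dimension.

Section 2 states the problem. Section 3 determines the rate of the standard iteration, and Section 4 presents the restarting method. The technical lemmas are proved in Section 5.

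## 2 Non-expansive two-time-scale stochastic approximation

We seek $z=(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ such that
$$x=f(x,y),\qquad y=g(x,y).$$
At time $k$ we query one point $z_k=(x_k,y_k)$ and receive one sample $(F_k,G_k)$ of $(f(z_k),g(z_k))$. Two-time-scale SA is the iteration
$$x_{k+1}=x_k+\alpha_k(F_k-x_k),\qquad y_{k+1}=y_k+\beta_k(G_k-y_k). \tag{1}$$

Let $x^*(y)$ be the fixed point of $f(\cdot,y)$. The reduced map, its residual, and the error that we bound are
$$h(y)=g(x^*(y),y),\qquad R(y)=y-h(y),\qquad \mathrm{Err}(x,y)=\|x-x^*(y)\|^2+\|R(y)\|^2 .$$
Here $\|\cdot\|$ is the Euclidean norm. For a random vector $X$ we write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

### 2.1 Motivating applications

The mean maps of GTD2 [2] are $f=x+\eta(\mathbf b-\mathbf Ay-\Sigma x)$ and $g=y+\eta\mathbf A^\top x$, where $\Sigma\succ0$ is the feature covariance. Thus $R(y)=\eta\mathbf A^\top\Sigma^{-1}(\mathbf Ay-\mathbf b)$. For small $\eta$, the map $f(\cdot,y)$ is a contraction and $h$ is non-expansive. If $\mathbf A$ is singular, which can happen off-policy, $h$ is not a contraction.

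In compositional optimization [3] one minimizes $\Phi(y)=\phi(\mathbb E\,\psi(y,\xi))$, using $f=\mathbb E\,\psi(y,\xi)$ and $g=y-\eta\,\mathbb E[\nabla\psi(y,\xi)]^\top\nabla\phi(x)$. Then $R=\eta\nabla\Phi$. If $\Phi$ is convex and smooth, $h$ is non-expansive for small $\eta$.

### 2.2 Main assumptions

**Assumption 1.** For some $\mu\in(0,1]$ and all $x,x',y$, we have $\|f(x,y)-f(x',y)\|\le(1-\mu)\|x-x'\|$.

**Assumption 2.** The map $h$ is non-expansive and has a fixed point $y^*$. With $z^*=(x^*(y^*),y^*)$, the initial point satisfies $\|z_0-z^*\|\le B$.

**Assumption 3.** The sequence $\{\xi_k\}$ is a Markov chain with respect to a filtration $\{\mathcal F_k\}$, with kernel $P$ and stationary law $\pi$. For some integer $\tau\ge 1$,
$$\sup_\xi\|P^t(\xi,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}\qquad\text{for all }t\ge0 .$$

**Assumption 4.** For an $\mathcal F_k$-measurable query $z_k$, the sample is $(F_k,G_k)=H(z_k,\xi_k)+w_k$. Each $H(\cdot,\xi)$ is $L$-Lipschitz, $\|H(z^*,\xi)-z^*\|\le\sigma$, and $\int H(\cdot,\xi)\pi(d\xi)=(f,g)$. The vector $w_k$ is $\mathcal F_{k+1}$-measurable, with
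$$\mathbb E[w_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|w_k\|^2\mid\mathcal F_k]\le\sigma^2(1+\|z_k-z^*\|^2).$$

A randomized method influences the samples only through its queries. When $H$ does not depend on $\xi$, we recover the model of [4]. The assumptions imply that $x^*(\cdot)$ is $(L/\mu)$-Lipschitz and that $R$ is monotone and $2$-Lipschitz.

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $\mu,L,\sigma,\tau,B$, and in the analysis of Theorem 1 also on the parameters $a,b,A$ of that theorem. We put $\nu=\mu/4$.

### 2.3 Main observations

The exponent $2/7$ has a short informal explanation. The fast error has a noise part of size $\sqrt{\alpha_k}$, and a lag part caused by the motion of $y_k$. The usual bound on the lag is $\beta_k/\alpha_k$. Once the slow noise is averaged, however, $y_k$ moves at speed about $\beta_k\|R(y_k)\|$. The lag is therefore only $(\beta_k/\alpha_k)\|R(y_k)\|$.

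A KM step decreases $\|y_k-y^*\|^2$ by about $\beta_k\|R(y_k)\|^2$. This decrease pays for the lag if the squared lag enters the Lyapunov function with the large weight $\alpha_k/\beta_k$, the reciprocal of the weight used in [6]. What remains to be summed is $\beta_k^3/\alpha_k^2$ from the lag and $\beta_k\sqrt{\alpha_k}$ from the noise. Both equal $1/k$ when $\alpha_k=k^{-4/7}$ and $\beta_k=k^{-5/7}$. The KM rate $1/\sum_{k<T}\beta_k$ is then $T^{-2/7}$.

## 3 Finite-time error bounds

**Theorem 1.** *Suppose that Assumptions 1–4 hold. Run (1) with $\alpha_k=(k+k_0)^{-a}$ and $\beta_k=(k+k_0)^{-b}$, where $0<a<b<1$ and $k_0\ge1$ is an integer. If $T\geq1$ and*
$$\sum_{k=0}^T\Big(\frac{\beta_k^3}{\alpha_k^2}+\beta_k\sqrt{\alpha_k}\Big)\le A, \tag{2}$$
*then, with $C$ independent of $T$ and $k_0$,*
$$\mathbb E\,\mathrm{Err}(x_T,y_T)\le\frac{C}{T\beta_T}.$$
*In particular, $a=4/7$, $b=5/7$ and $k_0=T$ give $\mathbb E\,\mathrm{Err}(x_T,y_T)\le CT^{-2/7}$.*

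**Remark 1.** For the last claim, (2) holds with $A=4$. If $T$ is unknown, take $k_0=1$, $a=4/7$ and $b=5/7+\epsilon$. The series in (2) then converges, and the error is $\mathcal O(k^{-2/7+\epsilon})$ at every $k$.

### 3.1 Step size selection

Other schedules, such as alternating long inner and outer loops, do not help.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $T\ge1$ and all deterministic $\alpha_k,\beta_k\in[0,1]$, $0\le k<T$, there is a problem on which (1) satisfies*
$$\mathbb E\|R(y_T)\|^2\ge c\,T^{-2/7}.$$
*The problem has $d_x=3$, $d_y=2$ and bounded i.i.d. additive noise. It satisfies Assumptions 1–4 with $\mu=\sigma=\tau=1$, $L=4$ and $B=3$.*

Hence, on any class of problems with $L\ge4$, $\sigma\ge1$ and $B\ge3$, the worst-case error of (1) with the best step sizes is $\Theta(T^{-2/7})$.

### 3.2 Proof of Theorem 1

We use three lemmas, which are proved in Section 5. Let $s_k=1+\|z_k-z^*\|_2$. The first lemma replaces the iterates by nearby ones that obey simpler recursions.

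**Lemma 1.** *Let $0\le\beta_k\le\alpha_k\le1$ with $\alpha_k>0$, and suppose that*
$$0\le\alpha_k-\alpha_{k+1}\le\alpha_k^2,\qquad 0\le\beta_k-\beta_{k+1}\le\alpha_k\beta_k .$$
*There are an adapted sequence $(\tilde x_k,\tilde y_k)$, numbers $E_k\ge0$ and a constant $c_0\in(0,1/2]$ with the properties below, where $D_k=\|\tilde y_k-y^*\|_2$ and $r_k=\|R(\tilde y_k)\|_2$. The constants do not depend on $B$.*

*(i) We have $s_{k+1}\le Cs_k$ and $D_k+E_k\le C\max_{i\le k}s_i$. Moreover,*
$$\|\tilde x_k-x_k\|_2\le C\alpha_ks_k,\qquad\|\tilde y_k-y_k\|_2\le C\beta_ks_k,\qquad\|\tilde x_k-x^*(\tilde y_k)\|_2\le CE_k .$$

*(ii) There are martingale differences $M_k^y$ and random vectors $e_k$ such that*
$$\tilde y_{k+1}=\tilde y_k-\beta_kR(\tilde y_k)+\beta_k(M_k^y+e_k),\qquad\|M^y_k\|_2\le Cs_k,\quad\|e_k\|_2\le C(E_k+\alpha_ks_k). \tag{3}$$

*(iii) If $\alpha_k\le c_0$ and $\beta_k\le c_0\alpha_k$, then $s_k\le C(1+D_k+E_k)$ and*
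$$E_{k+1}^2\le(1-\nu\alpha_k)E_k^2+C\frac{\beta_k^2}{\alpha_k}r_k^2+C\alpha_k^2(1+D_k^2). \tag{4}$$

The step sizes of Theorem 1 satisfy these hypotheses, because their relative decrease in one step is at most $1/(k+k_0)\le\alpha_k$. Let $k_*$ be the first index at which
$$\alpha_k\le c_0,\qquad\beta_k\le c_0\alpha_k,\qquad\frac1{k+k_0}\le\frac{\nu\alpha_k}2 . \tag{5}$$
These inequalities hold for all $k\ge k_*$, and $k_*\le C$ uniformly in $k_0$. The other two lemmas assume the hypotheses of Theorem 1.

**Lemma 2.** *For $k_*\le j\le k\le T$, we have $s_k+D_k+E_k\le C$ and*
$$E_k^2\le C\Big(e^{-\nu(k-j)\alpha_k}+\alpha_k+\max_{j\le i\le k}\frac{\beta_i^2}{\alpha_i^2}r_i^2\Big).$$

**Lemma 3.** *Let $k\le T$ and $n=2^J-1$, where $J\ge1$, $n\le k/2$ and $k-n\ge k_*$. Then*
$$r_k^2\le C\Big(\frac1{n\beta_k}+n\beta_k\max_{k-n\le i\le k}(E_i^2+\alpha_i^2)+J^2\beta_k\Big).$$

*Proof of Theorem 1.* For $T$ bounded by a constant, the claim follows from $s_{k+1}\le Cs_k$. We may therefore assume that $T$ is large.

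The step sizes are nonincreasing, and $\alpha_i\le2\alpha_k$ for $i\ge k/2$. So (2) gives, for $k\le T$,
$$k\beta_k\sqrt{\alpha_k}\le A,\qquad k\beta_k^3/\alpha_k^2\le8A. \tag{6}$$

Let $Q=\max_{k_*\le k\le T}k\beta_kr_k^2$, and let $\theta\in(0,1/2]$ be chosen below. If $k_*\le k\le\max(4k_*,1/\theta)$, then $k\beta_kr_k^2\le C/\theta$, because $r_k\le2D_k\le C$.

Now take a larger $k\le T$. For $k/4\le l\le k$ we have $\beta_l/\alpha_l\le4\beta_k/\alpha_k$ and $r_l^2\le4Q/(k\beta_k)$. Apply Lemma 2 at an index $i\in[k/2,k]$ with $j=\lceil k/4\rceil$. This gives
$$E_i^2+\alpha_i^2\le C\Big(e^{-\nu k\alpha_k/4}+\alpha_k+\frac{\beta_kQ}{k\alpha_k^2}\Big)\le\frac{C(1+Q)}{(k\beta_k)^2}. \tag{7}$$
The last step uses $e^{-u}\le2/u^2$, $\beta_k\le\alpha_k$ and (6).

Choose $n=2^J-1$ in $[\theta k/3,\theta k]$. By (6), $k\beta_k^2\le A\sqrt{\alpha_k}\le A(k+1)^{-a/2}$. Since $J\le\log_2(k+1)$, we get $J^2k\beta_k^2\le C$. Lemma 3 and (7) now yield
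$$k\beta_kr_k^2\le C\big(1/\theta+\theta(1+Q)\big),$$
where $C$ does not depend on $\theta$. Fix $\theta$ with $C\theta\le1/2$ and maximize over $k$. This gives $Q\le C$.

It follows that $r_T^2\le C/(T\beta_T)$. By Lemma 2 and (7), $E_T^2+\alpha_T^2\le C\min\{1,(T\beta_T)^{-2}\}\le C/(T\beta_T)$. Finally, Lemma 1(i) gives
$$\mathbb E\,\mathrm{Err}(x_T,y_T)\le C(r_T^2+E_T^2+\alpha_T^2)\le \frac{C}{T\beta_T}.\qquad\blacksquare$$

### 3.3 Proof of Theorem 2

*Proof.* Put
$$\rho=T^{-1/7},\qquad t_k=\sum_{i<k}\beta_i,\qquad t=t_T,\qquad\omega=\min(\rho,t^{-1/2}),$$
with $\omega=\rho$ if $t=0$. We must show that $\mathbb E\|R(y_T)\|^2\ge c\rho^2$.

**The construction.** Identify $\mathbb R^2$ with $\mathbb C$, and write $x=(u,v)\in\mathbb C\times\mathbb R$. Let $\Pi(y)=y/\max(1,|y|)$ and define
$$f(x,y)=(\Pi(y),0),\qquad g(x,y)=e^{\mathrm i\omega}y+\psi(x,y)\Pi(y),\qquad\psi(x,y)=\min\{1,\|x-(\Pi(y),0)\|\}.$$
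The samples are $F_k=f(z_k)+(0,\varepsilon_k)$ and $G_k=g(z_k)$, where the $\varepsilon_k$ are independent uniform signs. Start at $x_0=(1,0)$ and $y_0=2$.

Here $x^*(y)=(\Pi(y),0)$, $z^*=0$, and $h(y)=e^{\mathrm i\omega}y$ is a rotation. The map $(f,g)$ is $4$-Lipschitz, so all assumptions hold. Also
$$|R(y)|=2\sin(\omega/2)|y|\ge\omega|y|/2. \tag{8}$$

Every tracking error pushes $y_k$ outward. Indeed, write $\psi_k=\psi(z_k)$. While $|y_k|\ge1$,
$$y_{k+1}=y_k\big(1-\beta_k+\beta_ke^{\mathrm i\omega}+\beta_k\psi_k/|y_k|\big). \tag{9}$$
Taking the real part of the multiplier gives $|y_{k+1}|\ge(1-\beta_k\omega^2/2)|y_k|+\beta_k\psi_k$. Moreover, $\prod_k(1-\beta_k\omega^2/2)\ge1-\omega^2t/2\ge1/2$. By induction, $|y_k|\ge1$ for all $k\le T$, and
$$|y_T|\ge1+\frac12\sum_{k<T}\beta_k\psi_k. \tag{10}$$

**Case 1: little total movement.** If $t\le4\rho^{-2}$, then $\omega\ge\rho/2$. By (8) and (10), $|R(y_T)|\ge\rho/4$.

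From now on $t>4\rho^{-2}$, so that $\omega=t^{-1/2}\le1/2$. Call step $k$ *long* if $\beta_k>\rho/8$.

**Case 2: the long steps have total length greater than $t/68$.** Then $\sum_k\beta_k^2\ge\rho t/544$. In this case we change the problem: take $g(x,y)=e^{\mathrm i\omega}y$, and put the noise $\varepsilon_k$ in $G_k$ instead of $F_k$. The slow recursion becomes
$$y_{k+1}=(1-\beta_k+\beta_ke^{\mathrm i\omega})y_k+\beta_k\varepsilon_k .$$
Every product of these multipliers has modulus at least $1/2$, so $\mathbb E|y_T|^2\ge\frac14\sum_k\beta_k^2$. By (8), $\mathbb E|R(y_T)|^2\ge c\rho\ge c\rho^2$.

**Case 3: the long steps have total length at most $t/68$.** We use the original problem. Consider the intervals $[l\rho,(l+1)\rho)\subset[0,t)$, $l=0,1,\dots$, which we call blocks. There are at least $3t/(4\rho)$ of them. Index $k<T$ belongs to a block if $t_k$ lies in it.

Call a block *good* if it has at most $n=4T\rho/t$ indices and meets no interval $[t_k,t_{k+1})$ of a long step. At most $t/(4\rho)$ blocks fail the first condition. A long step meets at most $\beta_k/\rho+2\le17\beta_k/\rho$ blocks, so at most $t/(4\rho)$ blocks fail the second. Hence at least $t/(4\rho)$ blocks are good.

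Let $\eta=1/256$. We claim that every good block satisfies
$$\sum_{k\text{ in the block}}\beta_k\,\mathbb E\psi_k\ge\frac3{16}\cdot\frac\rho8\cdot\eta\omega\rho. \tag{11}$$
Given the claim, (10) yields $\mathbb E|y_T|\ge c\,t\omega\rho$. Then (8) yields $\mathbb E|R(y_T)|\ge c\,t\omega^2\rho/2=c\rho/2$, and Jensen's inequality finishes the proof.

To prove (11), cut the block into four equal intervals, with index sets $I_1,\dots,I_4$. No long step meets the block, so each set has $\sum_{k\in I_l}\beta_k\ge\rho/4-\rho/8=\rho/8$. Let $j$ be the first index of the block. For $k$ in the block,
$$x_k=(1-W_k)x_j+\sum_{i=j}^{k-1}w_{ki}\,(\Pi(y_i),\varepsilon_i), \tag{12}$$
where the weights $w_{ki}\ge0$ are deterministic. Their sum $W_k=1-\prod_{i=j}^{k-1}(1-\alpha_i)$ is nondecreasing in $k$.

*Suppose first that $W_k\ge\eta$ for all $k\in I_4$.* Then the fast iterate is noisy. Since $v_0=0$, the coordinate $v_k$ is a sum of independent signs with deterministic coefficients. For $k\in I_4$, the Cauchy–Schwarz inequality and $t^2\rho^4>16$ give
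$$\mathbb Ev_k^2\ge\sum_{i=j}^{k-1}w_{ki}^2\ge\frac{\eta^2}n=\frac{\eta^2t\rho^6}4\ge4\eta^2\omega^2\rho^2 .$$
Because $\mathbb Ev_k^4\le3(\mathbb Ev_k^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(|v_k|\ge\eta\omega\rho)\ge3/16$. As $\psi_k\ge\min(1,|v_k|)$, summing over $I_4$ proves (11).

*Otherwise, $W_k<\eta$ on $I_1\cup I_2\cup I_3$.* Then the fast iterate lags. The multiplier in (9) has real part in $[1/2,2]$ and imaginary part $\beta_k\sin\omega$. Its argument therefore lies in $[\beta_k\omega/4,\,2\beta_k\omega]$.

Thus the points $\Pi(y_k)$ of the block lie on an arc of the unit circle of length at most $2\omega\rho\le1$. For $i\in I_1$ and $k\in I_3$, the angle between them is at least $\omega\rho/16$, so $|\Pi(y_i)-\Pi(y_k)|\ge\omega\rho/32$. On each sample path, it follows that $|u_j-\Pi(y_k)|\ge\omega\rho/64$ either for all $k\in I_1$ or for all $k\in I_3$. For those $k$, (12) gives
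$$|u_k-\Pi(y_k)|\ge(1-\eta)\frac{\omega\rho}{64}-2\eta\omega\rho\ge\eta\omega\rho .$$
Hence $\psi_k\ge\eta\omega\rho$ on a whole quarter of the block, and (11) follows. $\blacksquare$

## 4 Restarting two-time-scale SA

In the proof of Theorem 2, tracking errors bias the slow update, and the slow iterate accumulates this bias. We address the two effects with two kinds of restarts. The fast iterate is restarted for runs of random length, which are combined into a nearly unbiased estimate of $h$, as in [17–19]. The slow iterate is restarted in epochs, each of which adds an anchor as in [15, 16].

A *frozen run at $y$* is iteration (1) started from $(x_0,y)$, with $\beta_i=0$ and $\alpha_i=8/(8+\mu i)$. The index $i$ counts from the start of the run, and the Markov chain is not reset. Write $x_n(y)$ for the $n$th fast iterate of the run, and put
$$Z_n(y)=\frac1n\sum_{i<n}G_i,\qquad\Lambda(y)=1+\|y-y^*\| .$$
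The following lemma is proved in Section 5.

**Lemma 4.** *Conditionally on the history before the run, for all $n\ge1$,*
$$\mathbb E\|x_n(y)-x^*(y)\|^2+\mathbb E\|Z_n(y)-h(y)\|^2\le C\Lambda(y)^2/n .$$

Fix an integer $m\ge4$. Draw $J$ independently of everything else, with $\mathbb P(J=j)=2^{-j}$ for $1\le j\le m$ and $\mathbb P(J=0)=2^{-m}$. Perform one frozen run of length $2^J$ and set
$$\hat h(y)=Z_1(y)+\mathbf 1_{\{J\ge1\}}\,2^J\big(Z_{2^J}(y)-Z_{2^{J-1}}(y)\big).$$

**Algorithm 1 (restarting method).**

1. Set $n=2^m$, $a_0=y_0$, $\lambda_t=2^t\sqrt{m/n}$ and $q_t=4^{-t}n$. Let $K$ be the largest integer with $\lambda_K\le1$.
2. For $t=0,\dots,K$, start from $y=a_t$. For $i=0,\dots,n-1$, compute a fresh $\hat h(y)$ and update
$$y\leftarrow y-\frac2{\lambda_t(i+q_t)}\Big(y-\hat h(y)+\sum_{l\le t}\lambda_l(y-a_l)\Big).$$
   Let $a_{t+1}$ be the final value of $y$.
3. Output $\bar y=a_{K+1}$, and $\bar x=x_n(\bar y)$ from one more frozen run.

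The only problem constant that the algorithm uses is $\mu$.

**Theorem 3.** *Under Assumptions 1–4, Algorithm 1 uses at most $T=m^22^m$ samples in expectation, and*
$$\mathbb E\,\mathrm{Err}(\bar x,\bar y)\le\frac{C\log^5T}{T}.$$
*The same holds if non-expansiveness of $h$ is weakened to monotonicity of $R$.*

*Proof.* One evaluation of $\hat h$ uses $\mathbb E2^J\le m+1$ samples on average. Since $K\le m/2$, the expected total is at most $(K+1)n(m+1)+n\le m^2n$.

**The estimator.** The run of length $2^J$ is a prefix of a run of length $2^m$ that is independent of $J$. Averaging over $J$ gives a telescoping sum, so $\mathbb E\hat h(y)=\mathbb EZ_n(y)$, conditionally on the past. By Lemma 4, level $j$ contributes at most $2^{-j}\cdot4^j\cdot C\Lambda(y)^22^{-j}$ to the second moment. Thus
$$\|\mathbb E\hat h(y)-h(y)\|\le\frac{C\Lambda(y)}{\sqrt n},\qquad\mathbb E\|\hat h(y)-h(y)\|^2\le Cm\Lambda(y)^2. \tag{13}$$

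**One epoch.** Let $R_t(y)=R(y)+\sum_{l\le t}\lambda_l(y-a_l)$. This operator is $\lambda_t$-strongly monotone, and it is $C$-Lipschitz because $\sum_{l\le t}\lambda_l\le2$. So it has a unique zero $u_t$.

Condition on the history before epoch $t$. Let $v_i$ be the mean square distance from the $i$th iterate of the epoch to $u_t$. Put $\gamma_i=2/(\lambda_t(i+q_t))$ and $\Lambda=\Lambda(u_t)$, and note that $\Lambda(y)\le\Lambda+\|y-u_t\|$. Expanding the square, using (13), and applying Young's inequality to the bias term gives
$$v_{i+1}\le(1-2\gamma_i\lambda_t)v_i+\gamma_i\lambda_tv_i+C\Big(\frac{\gamma_i}{\lambda_tn}+m\gamma_i^2\Big)(\Lambda^2+v_i).$$
Since $i+q_t\le2n$, we have $1/(\lambda_tn)\le\gamma_i$. Since $q_t=m/\lambda_t^2$, we have $q_t\ge4$ and $m\gamma_i^2=4q_t/(i+q_t)^2$. Therefore
$$v_{i+1}\le\Big(1-\frac2{i+q_t}+\frac{Cq_t}{(i+q_t)^2}\Big)v_i+\frac{Cq_t\Lambda^2}{(i+q_t)^2}.$$
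Lemma 5 in Section 5.1 gives $v_n\le C(q_t/n)(v_0+\Lambda^2)$. Hence $\delta_t=\|a_{t+1}-u_t\|_2$ satisfies
$$\delta_t\le C2^{-t}\big(1+\|a_t-u_t\|_2+\|u_t-y^*\|_2\big). \tag{14}$$

**Combining the epochs.** We have $R_0(y^*)=\lambda_0(y^*-a_0)$ and $R_{t+1}(u_t)=\lambda_{t+1}(u_t-a_{t+1})$. By strong monotonicity,
$$\|u_0-y^*\|\le B,\qquad\|u_{t+1}-u_t\|_2\le\delta_t .$$
Consequently $\|a_0-u_0\|\le2B$ and $\|a_{t+1}-u_{t+1}\|_2\le2\delta_t$.

Let $\Gamma_t=1+B+\sum_{l<t}\delta_l$. Then (14) gives $\delta_t\le C2^{-t}\Gamma_t$, so $\Gamma_{t+1}\le(1+C2^{-t})\Gamma_t$. Thus $\Gamma_t\le C$ and $\delta_t\le C2^{-t}$. In particular, for $l\le K$,
$$\|u_K-a_l\|_2\le\|u_l-a_l\|_2+\sum_{t=l}^{K-1}\delta_t\le C2^{-l}.$$

Now $R(u_K)=-\sum_{l\le K}\lambda_l(u_K-a_l)$ and $2^{-K}\le2\lambda_0$. Therefore
$$\|R(\bar y)\|_2\le\|R(u_K)\|_2+C\delta_K\le C(K+1)\lambda_0\le Cm\sqrt{m/n}.$$
Also $\|\bar y-y^*\|_2\le C$, so Lemma 4 gives $\mathbb E\|\bar x-x^*(\bar y)\|^2\le C/n$. The total error is at most $Cm^3/n=Cm^5/T$.

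This proof and that of Lemma 4 use only that $R$ is monotone, is Lipschitz, and vanishes at $y^*$. The Lipschitz property follows from Assumptions 1 and 4, which proves the last claim. $\blacksquare$

**Remark 2.** Theorem 3 is optimal up to the logarithmic factor. Take $f=0$ and $g=\vartheta\in[-1,1]$, with standard Gaussian noise in $G_k$. Then $R(y)=y-\vartheta$, so the problem is to estimate a Gaussian mean. The minimax risk of that problem is $\Omega(1/T)$ for methods that use $T$ samples in expectation.

## 5 Proofs of technical Lemmas 1–4

### 5.1 Preliminaries

**KM steps.** For $\beta\in[0,1/2]$, let $\mathcal K_\beta=I-\beta R=(1-\beta)I+\beta h$. Then
$$\|\mathcal K_\beta y-\mathcal K_\beta y'\|^2\le\|y-y'\|^2-\frac\beta2\|R(y)-R(y')\|^2,\qquad\|R(\mathcal K_\beta y)\|\le\|R(y)\|. \tag{15}$$
The first inequality follows from non-expansiveness of $h$ and the identity
$$\|(1-\beta)p+\beta q\|^2=(1-\beta)\|p\|^2+\beta\|q\|^2-\beta(1-\beta)\|p-q\|^2 .$$
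The second follows from $R(\mathcal K_\beta y)=(1-\beta)R(y)+h(y)-h(\mathcal K_\beta y)$.

**Markovian noise.** Let $\bar H=(f,g)$ and $U(z,\xi)=\sum_{t\ge0}\big(P^tH(z,\cdot)(\xi)-\bar H(z)\big)$. By Assumptions 3 and 4, $U(\cdot,\xi)$ is $4\tau L$-Lipschitz and $\|U(z,\xi)\|\le4\tau(\sigma+L\|z-z^*\|)$. It solves the Poisson equation $U-PU=H-\bar H$. Hence
$$(F_k,G_k)=\bar H(z_k)+M_k+U_k-U_{k+1}+\zeta_k, \tag{16}$$
where
$$U_k=U(z_k,\xi_k),\qquad M_k=w_k+U(z_k,\xi_{k+1})-PU(z_k,\xi_k),\qquad\zeta_k=U_{k+1}-U(z_k,\xi_{k+1}).$$
Here $\mathbb E[M_k\mid\mathcal F_k]=0$. If $\beta_k\le\alpha_k$, then $\|z_{k+1}-z_k\|_2\le C\alpha_ks_k$. Therefore
$$s_{k+1}\le Cs_k,\qquad\|U_k\|_2+\|M_k\|_2\le Cs_k,\qquad\|\zeta_k\|_2\le C\alpha_ks_k. \tag{17}$$
Superscripts $x$ and $y$ denote the two components of these vectors.

**Lemma 5.** *Let $q\ge4$ and $c_1,c_2\ge0$. Suppose that $v_i\ge0$ and*
$$v_{i+1}\le\Big(1-\frac2{i+q}+\frac{c_1}{(i+q)^2}\Big)v_i+\frac{c_2}{(i+q)^2}.$$
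*Then $v_i\le3e^{2c_1/q}(q^2v_0+c_2i)/(i+q)^2$.*

*Proof.* Put $j=i+q$ and $\phi_i=(j-1)(j-2)v_i$. Then
$$\phi_{i+1}\le\Big(1+\frac{c_1}{j(j-2)}\Big)\phi_i+c_2 .$$
The sum of $1/(j(j-2))$ over $i\ge0$ is at most $2/q$. So $\phi_i\le e^{2c_1/q}(q^2v_0+c_2i)$. Finally, $(j-1)(j-2)\ge j^2/3$. $\blacksquare$

### 5.2 Proof of Lemma 1

*Proof.* Define $\tilde x_k=x_k+\alpha_kU_k^x$, $\tilde y_k=y_k+\beta_kU_k^y$ and $\tilde z_k=(\tilde x_k,\tilde y_k)$. By (16),
$$\tilde x_{k+1}=\tilde x_k+\alpha_k\big(f(\tilde z_k)-\tilde x_k+M_k^x+d_k^x\big),\qquad\tilde y_{k+1}=\tilde y_k+\beta_k\big(g(\tilde z_k)-\tilde y_k+M_k^y+d_k^y\big),$$
where
$$d_k^x=[f(z_k)-x_k]-[f(\tilde z_k)-\tilde x_k]+\zeta_k^x+(\alpha_{k+1}/\alpha_k-1)U^x_{k+1}.$$
The vector $d_k^y$ is defined in the same way with $g$, $y$ and $\beta$, and is zero if $\beta_k=0$. By (17) and the step size conditions, $\|d_k^x\|_2+\|d_k^y\|_2\le C\alpha_ks_k$.

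Since $x^*(\cdot)$ is only Lipschitz, it need not map the slow noise to a martingale difference. We therefore average this noise on the fast time scale and subtract it. Set $N_0=0$ and
$$N_{k+1}=(1-\alpha_k)N_k+\beta_kM_k^y,\qquad y_k^\circ=\tilde y_k-N_k,\qquad X_k=\tilde x_k-x^*(y_k^\circ).$$
By orthogonality,
$$\|N_{k+1}\|_2^2\le(1-\alpha_k)\|N_k\|_2^2+C\alpha_k^2s_k^2. \tag{18}$$
In particular, $\|N_k\|_2\le C\max_{i\le k}s_i$.

Let $E_k^2=\|X_k\|_2^2+\kappa\|N_k\|_2^2$, with a constant $\kappa\ge1$ fixed below. Since $\|\tilde x_k-x^*(\tilde y_k)\|\le\|X_k\|+(L/\mu)\|N_k\|$, part (i) follows from (17). Part (ii) holds with $e_k=g(\tilde z_k)-h(\tilde y_k)+d_k^y$, for which
$$\|e_k\|_2\le C(\|X_k\|_2+\|N_k\|_2+\alpha_ks_k).$$

For (iii), the martingale difference cancels in the increment
$$y^\circ_{k+1}-y_k^\circ=-\beta_kR(\tilde y_k)+\beta_ke_k+\alpha_kN_k .$$
Write $X_{k+1}=X'_k+\alpha_kM_k^x+X''_k$, where
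$$X_k'=(1-\alpha_k)X_k+\alpha_k\big(f(\tilde x_k,y_k^\circ)-x^*(y_k^\circ)\big),$$
$$X_k''=\alpha_k\big(f(\tilde z_k)-f(\tilde x_k,y_k^\circ)+d_k^x\big)-\big(x^*(y^\circ_{k+1})-x^*(y_k^\circ)\big).$$
The vector $X_k'$ is $\mathcal F_k$-measurable, and $\|X_k'\|\le(1-\mu\alpha_k)\|X_k\|$ by Assumption 1. The Lipschitz bounds give
$$\|X_k''\|_2\le C\big(\alpha_k\|N_k\|_2+\alpha_k^2s_k+\beta_kr_k+\beta_k\|X_k\|_2\big).$$
By Young's inequality and orthogonality,
$$\begin{aligned}\|X_{k+1}\|_2^2&\le(1+\mu\alpha_k)\big(\|X_k'\|_2^2+\alpha_k^2\|M_k^x\|_2^2\big)+\frac2{\mu\alpha_k}\|X_k''\|_2^2\\&\le(1-\mu\alpha_k)\|X_k\|_2^2+C_1\Big(\alpha_k\|N_k\|_2^2+\alpha_k^2s_k^2+\frac{\beta_k^2}{\alpha_k}\big(r_k^2+\|X_k\|_2^2\big)\Big),\end{aligned}$$
where $C_1$ does not depend on $\kappa$. Take $\kappa=\max(1,2C_1)$ and add $\kappa$ times (18). This gives
$$E_{k+1}^2\le\Big(1-\frac{\mu\alpha_k}2\Big)E_k^2+C\frac{\beta_k^2}{\alpha_k}(r_k^2+E_k^2)+C\alpha_k^2s_k^2 .$$

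By (i), $s_k\le C(1+D_k+E_k)+C\alpha_ks_k$. For small $c_0$, this gives $s_k\le C(1+D_k+E_k)$. The additional multiples of $E_k^2$ in the last display then total at most $C(c_0^2+c_0)\alpha_kE_k^2$. For small $c_0$ this is at most $\mu\alpha_kE_k^2/4$, which proves (4). $\blacksquare$

### 5.3 Proof of Lemma 2

*Proof.* All indices in this proof are at least $k_*$. Since $k_*\le C$, Lemma 1(i) gives $D_{k_*}+E_{k_*}\le C$. Define
$$S_k=1+\max_{k_*\le i\le k}D_i^2,\qquad p_k=\prod_{i=k_*}^{k-1}\Big(1-\frac{\nu\alpha_i}2\Big).$$
Define the squared lag by $\ell_{k_*}=0$ and
$$\ell_{k+1}=(1-\nu\alpha_k)\ell_k+\frac{\beta_k^2}{\alpha_k}r_k^2. \tag{19}$$

By (5), $\alpha_{k+1}\ge(1-\nu\alpha_k/2)\alpha_k$. Induction on (4) therefore gives
$$E_k^2\le C(p_k^2+\alpha_kS_k+\ell_k). \tag{20}$$
Since $r_k\le2D_k$ and $\beta_k\le\alpha_k$, induction on (19) gives $\ell_k\le4S_k/\nu$. Hence $E_k^2+s_k^2\le CS_k$.

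Next subtract $y^*$ in (3) and expand the square. The vector $M_k^y$ is orthogonal to $\mathcal K_{\beta_k}\tilde y_k-y^*$. Using (15) and then (20), we obtain
$$\begin{aligned}D_{k+1}^2&\le D_k^2-\frac{\beta_k}2r_k^2+2\beta_kD_k\|e_k\|_2+C\beta_k^2S_k\\&\le D_k^2-\frac{\beta_k}2r_k^2+C_2\beta_k\sqrt{S_k\ell_k}+C\beta_k(p_k+\sqrt{\alpha_k})S_k .\end{aligned} \tag{21}$$

Consider the Lyapunov function
$$V_k=D_k^2+\frac{\alpha_k}{4\beta_k}\ell_k .$$
By (5), its weight grows in one step by a factor of at most $1+\nu\alpha_k/2\le2$. So (19) gives
$$\frac{\alpha_{k+1}}{4\beta_{k+1}}\ell_{k+1}\le\frac{\alpha_k}{4\beta_k}\ell_k-\frac{\nu\alpha_k^2}{8\beta_k}\ell_k+\frac{\beta_k}2r_k^2. \tag{22}$$
Young's inequality gives
$$C_2\beta_k\sqrt{S_k\ell_k}\le\frac{\nu\alpha_k^2}{8\beta_k}\ell_k+\frac{2C_2^2}{\nu}\frac{\beta_k^3}{\alpha_k^2}S_k .$$
When (21) and (22) are added, the terms in $r_k^2$ cancel, and
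$$V_{k+1}\le V_k+C\Big(\frac{\beta_k^3}{\alpha_k^2}+\beta_k\sqrt{\alpha_k}+\beta_kp_k\Big)S_k .$$

Now $S_k\le1+\max_{i\le k}V_i$ and $\sum_k\beta_kp_k\le\sum_k\alpha_kp_k\le2/\nu$. By (2) and the discrete Gronwall inequality applied to $1+\max_{i\le k}V_i$, we get $S_T\le C$. This proves the first claim, and also $\ell_j\le C$.

For the second claim, we have $p_k^2\le e^{-\nu(k-j)\alpha_k}$. Unrolling (19) from $j$ gives
$$\ell_k\le e^{-\nu(k-j)\alpha_k}\ell_j+\frac1\nu\max_{j\le i\le k}\frac{\beta_i^2}{\alpha_i^2}r_i^2 .$$
Substituting both bounds into (20) completes the proof. $\blacksquare$

### 5.4 Proof of Lemma 3

*Proof.* Write $\beta=\beta_k$ and $\delta=\max_{k-n\le i\le k}(E_i+\alpha_i)$. For $k-n\le i\le k$ we have $\beta\le\beta_i\le2\beta$. By (3) and Lemma 2, also $\|M_i^y\|_2\le C$ and $\|e_i\|_2\le C\delta$.

We compare $\tilde y$ with noiseless trajectories started at geometrically spaced times. Let $t_j=k-2^j+1$ for $0\le j\le J$. For $1\le j\le J$, define
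$$y^j_{t_j}=\tilde y_{t_j},\qquad y_{i+1}^j=\mathcal K_{\beta_i}y_i^j\quad(i\ge t_j).$$
Put $\rho_j=\|R(y^j_{t_{j-1}})\|_2$ and $\Delta_j=\|\tilde y_{t_{j-1}}-y^j_{t_{j-1}}\|_2$.

By (3), (15) and orthogonality, the deviation $u_i=\|\tilde y_i-y_i^j\|_2$ satisfies
$$u_{i+1}\le(u_i^2+C\beta^2)^{1/2}+C\beta\delta .$$
It starts at zero, so after $l$ steps it is at most $\beta\sqrt{Cl}+Cl\beta\delta$. Therefore
$$\Delta_j\le C\big(2^{j/2}\beta+2^j\beta\delta\big). \tag{23}$$

Let $1\le j<J$. At time $t_j$, the trajectories $y^j$ and $y^{j+1}$ are at distance $\Delta_{j+1}$ in $\|\cdot\|_2$. Sum the first inequality of (15) over the $2^{j-1}$ indices $t_j\le i<t_{j-1}$ and take expectations. For at least one such $i$,
$$\|R(y_i^j)-R(y_i^{j+1})\|_2\le\frac{2\Delta_{j+1}}{\sqrt{2^j\beta}} .$$
By the second inequality of (15), $\rho_j\le\|R(y_i^j)\|_2$ and $\|R(y_i^{j+1})\|_2\le\rho_{j+1}$. Together with (23), this gives
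$$\rho_j\le\rho_{j+1}+C\big(\sqrt\beta+\delta\sqrt{2^j\beta}\big).$$

Comparing $y^J$ with the constant trajectory $y^*$ in the same way gives $\rho_J\le2D_{t_J}/\sqrt{2^J\beta}$. Finally, $r_k\le\rho_1+2\Delta_1$. Summing over $j$ yields
$$r_k\le C\Big(\frac1{\sqrt{n\beta}}+\delta\sqrt{n\beta}+J\sqrt\beta\Big).\qquad\blacksquare$$

### 5.5 Proof of Lemma 4

*Proof.* Condition on the history before the run. Assumption 3 is uniform in the starting state, so Lemma 1 applies with $\beta_i=0$ and $\alpha_i=q/(i+q)$, where $q=8/\mu$. Here $\tilde y_i=y$, $1+D_i=\Lambda(y)$ and $s_0\le C\Lambda(y)$.

Up to the first index with $\alpha_i\le c_0$, which is at most $C$, Lemma 1(i) gives $s_i+E_i\le C\Lambda(y)$. From that index on, (4) reads
$$E_{i+1}^2\le\Big(1-\frac2{i+q}\Big)E_i^2+\frac{C\Lambda(y)^2}{(i+q)^2}.$$
By Lemma 5, $E_i^2\le C\Lambda(y)^2/(i+1)$ for all $i$. Lemma 1 then gives $s_i\le C\Lambda(y)$ and
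$$\|x_i(y)-x^*(y)\|_2\le C\Lambda(y)/\sqrt{i+1},$$
which is the first bound.

For the second bound, sum (16) to obtain
$$n\big(Z_n(y)-h(y)\big)=\sum_{i<n}\big(g(x_i(y),y)-h(y)\big)+\sum_{i<n}M_i^y+U_0^y-U_n^y+\sum_{i<n}\zeta_i^y .$$
By the first bound, orthogonality and (17), the right-hand side has $\|\cdot\|_2$-norm at most
$$C\Lambda(y)\Big(\sum_{i<n}(i+1)^{-1/2}+\sqrt n+1+\sum_{i<n}\alpha_i\Big)\le C\Lambda(y)\sqrt n.\qquad\blacksquare$$

## 6 Conclusion

We studied two-time-scale SA with a contractive fast map and a non-expansive reduced slow map. With the best deterministic step sizes, the worst-case mean square error of its last iterate is $\Theta(T^{-2/7})$. Restarting both iterates gives $\mathcal O(\log^5T/T)$ under the same assumptions, so the minimax exponent of the problem is $1$. We have not optimized the constants, which can depend exponentially on the problem parameters. The exact power of the logarithm, and the case of non-Euclidean norms, remain open.
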